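# The complexity of approximating the entropy of a Gibbs distribution from its samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of approximating the entropy of a distribution on $\{0,1\}^d$ that is described by explicit but unnormalized weights, when the algorithm can also draw exact independent samples from it. With normalized weights the problem is easy. We show that without normalization it is intractable, assuming that learning with errors (LWE) with subexponential modulus is hard for polynomial-size circuits.

Our main tool embeds any set with a small circuit into an Ising model whose Hamiltonian and samples can be simulated from samples of the set alone. It follows that no polynomial-time algorithm approximates the entropy of a low-temperature Ising model within a factor $d^{1/2-\delta}$, for any $\delta>0$. This holds even when the entropy is at least 1, in which case the factor $\sqrt d$ is trivial. If local pseudorandom generators with polynomial stretch also exist, then for Hamiltonians of constant order one cannot tell entropy $o(d)$ from entropy $d-o(d)$.

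Finally, we consider the hard-core model on bounded-degree graphs at a fixed fugacity. Under the LWE assumption alone, samples do not move its computational threshold: beyond tree uniqueness, neither the entropy nor the log-partition function can be approximated within $d^{1-\delta}$ in polynomial time.

## 1 Introduction

Most quantities in statistical mechanics are averages, and can be read off from equilibrium configurations. The entropy is the basic exception, and the problem of recovering it from such data goes back at least to Ma [21]. Statisticians meet the same problem when they compute a marginal likelihood from posterior samples [8]. In both settings the algorithm knows the model and is handed the samples. We ask whether this is enough.

Suppose first that the algorithm has only a *generation oracle*, which returns independent samples from a distribution $\mathbf p$ on $\{0,1\}^d$. Batu, Dasgupta, Kumar and Rubinfeld [2] showed that roughly $2^{d/\gamma^2}$ samples give a $\gamma$-multiplicative approximation to the entropy, provided the entropy is not too small. This exponent is optimal [28].

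Next suppose that it also has an *evaluation oracle*, which returns $\mathbf p(x)$ on query $x$. Now $O(d^2)$ samples give constant additive error, since the entropy is the mean of $-\log\mathbf p(x)$ [2].

The applications lie between these two cases. A Hamiltonian lets us evaluate $\mathbf p(x)$ up to a single unknown number, the partition function $Z$. The standard hardness arguments do not apply to this setting. Sampling lower bounds need the description of the distribution to stay hidden. NP-hardness proofs for $Z$ encode an optimization problem in the typical configurations, so one sample gives the answer away. The standard algorithms do not apply either, because the reduction from counting to sampling [19] needs samples from many other distributions.

We show that, under a standard lattice assumption, the missing number can cost the whole advantage of the evaluation oracle.

### 1.1 Our results

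All our lower bounds concern randomized polynomial-time algorithms that receive both the description of the weights and exact samples. All assume that LWE with subexponential modulus is hard for polynomial-size circuits (Assumption 1). Below, $\delta>0$ is an arbitrarily small constant.

(1) **A simulation theorem.** Let $T$ be a nonempty set accepted by a small circuit. We construct an Ising model whose entropy is $\log|T|$ plus a known constant, up to $o(1)$. Its Hamiltonian, together with any polynomial number of complete samples, can be simulated from uniform samples of $T$ alone (Theorem 10). An efficient algorithm therefore gains nothing from seeing this Hamiltonian.

(2) **Subset-uniform distributions and spin systems.** Given a membership circuit for a subset of $\{0,1\}^d$ and uniform samples from it, one cannot tell entropy at most $d^\delta$ from entropy at least $d-d^\delta$ (Theorem 8). For bounded-degree Ising models with couplings of size $O(d)$, one cannot achieve a factor $d^{1/2-\delta}$ (Theorem 11). If local pseudorandom generators also exist (Assumption 2), the entropy per spin of a Hamiltonian of constant order cannot be estimated within $1/2-\delta$ (Theorem 12). These last Hamiltonians have large coefficients and unbounded degree.

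(3) **The hard-core model.** Fix the maximum degree $\Delta\ge3$ and the fugacity $\lambda$, and let $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. For $\lambda\le\lambda_c$, known algorithms give any inverse-polynomial additive error. For every $\lambda>\lambda_c$, we rule out additive error $d^{1-\delta}$ (Theorem 13). Thus a perfect sampler for a given graph does not make approximate counting on that graph easy. It also follows that one cannot learn an accurate normalized model of the distribution (Corollary 18).

| Description of the weights | Achievable | Not achievable |
|---|---|---|
| Normalized evaluator | error $\epsilon$ [2] | – |
| Membership circuit | error $d/2$ (trivial) | error $d/2-d^\delta$, Thm. 8 |
| Hamiltonian of constant order | error $d/2$ (trivial) | error $(1/2-\delta)d$, Thm. 12 |
| Ising model with entropy $\ge1$ | factor $\sqrt d$ (trivial) | factor $d^{1/2-\delta}$, Thm. 11 |
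| Hard-core, $\lambda\le\lambda_c$ | error $\epsilon$ [29, 7] | – |
| Hard-core, $\lambda>\lambda_c$ | error $d/2$ (trivial) | error $d^{1-\delta}$, Thm. 13 |

Table 1: Approximating the entropy in polynomial time, given samples. The last column uses Assumption 1, and Theorem 12 also uses Assumption 2.

We do not rule out additive error $\epsilon d$, for constant $\epsilon$, for pairwise or bounded-degree models. That question remains open.

### 1.2 Related work

The sample complexity of additive entropy estimation was determined in [27]. Estimating a normalizing constant from weighted samples has been studied for black-box weights [3], but those lower bounds do not cover succinct models. Goldreich and Vadhan [14] showed that comparing entropies is complete for statistical zero-knowledge when the distributions are given by sampling circuits. No weights are available in their setting.

Without samples, the hard-core partition function is NP-hard to approximate for $\lambda>\lambda_c$ [25, 26, 10]. Averages of local observables in spin systems can be equally hard [11], but samples make them easy. Identity testing for graphical models can also be hard [4], although there the samples are not promised to come from the given model. We know of no earlier hardness result for the entropy of an explicit spin system given its own samples.

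Our construction uses the encryption scheme of Gentry, Sahai and Waters [12], with openings tracked as in [15], and two-sided lattice trapdoors [1, 22]. It is closest to the signatures of Boyen and Li [5], who encrypt the key of a pseudorandom function. The spare branch used by the simulator follows [9]. What we add is control over the *number* and the *uniform distribution* of all accepted strings, rather than only the honestly generated ones. Sections 5 and 6 borrow amortization by local generators from [17], expander clouds from [23], and the phase gadgets of Sly [25].

### 1.3 Organization

Section 2 gives the definitions and assumptions. Section 3 contains the main construction. Sections 4 and 5 apply it to subset-uniform distributions and to spin systems. Section 6 treats the hard-core model.

## 2 Preliminaries

Logarithms are to base 2, and distance between distributions means total variation distance. A weight function $w:\{0,1\}^d\to[0,\infty)$ defines $Z=\sum_xw(x)$ and $\mathbf p=w/Z$. The entropy is $H(\mathbf p)=-\sum_x\mathbf p(x)\log\mathbf p(x)$. We consider three kinds of weights.

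- In a *subset-uniform distribution*, $w$ is a Boolean circuit.
- In a *spin system of order $k$*, the Hamiltonian $-\log w$ is an explicitly listed integer polynomial of degree at most $k$. An *Ising model* is a system of order 2. It has *bounded degree* if each variable occurs in $O(1)$ monomials.
- In the *hard-core model* on a graph with $d$ vertices, an independent set $I$ has weight $\lambda^{|I|}$, and all other sets have weight 0.

An algorithm *with samples* receives the description of $w$ and a generation oracle for $\mathbf p$. It must succeed with probability $3/4$; by taking medians, any constant above $1/2$ is equivalent. It *$\gamma$-approximates* the entropy if its output lies in $[H(\mathbf p)/\gamma,\gamma H(\mathbf p)]$. Circuits consist of NAND gates and constants, and their size includes their inputs.

The security parameter is $\kappa$, which is always taken sufficiently large. Two families of random variables are *indistinguishable* if circuits of size polynomial in $\kappa$ tell them apart with advantage at most $\kappa^{-\omega(1)}$.

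**Assumption 1 (LWE with subexponential modulus; see [24, 12])** *There are $\alpha\in(0,1)$ and efficiently samplable distributions $\chi_n$ on the integers in $[-n,n]$ with the following property. Let $q=2^{\lceil n^\alpha\rceil}$ and $m=2n\log q$. Choose $\bar A\in\mathbb Z_q^{(n-1)\times m}$ and $\bar s\in\mathbb Z_q^{n-1}$ uniformly, and choose $e$ from $\chi_n^m$. Then*
$$A=\begin{pmatrix}\bar A\\ e^{\top}-\bar s^{\top}\bar A\end{pmatrix}$$
*is indistinguishable from a uniform matrix, with $n$ as the security parameter.*

We call $A$ the public key and $s=(\bar s,1)$ the secret key, so that $s^\top A=e^\top$. Assumption 1 implies that one-way functions exist. Hence there is a pseudorandom function with $\kappa$-bit keys, $2\kappa$-bit inputs and one output bit [16, 13].

For $u\in\{0,1\}^\kappa$, let $F_K^\ell(u)$ be the list of its values at $(u,1),\dots,(u,\ell)$ under the key $K$. Each bit of this list has a circuit of size $\kappa^{O(1)}$, with an exponent independent of $\ell$.

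The next assumption is used only in Section 5.2.

**Assumption 2 (Local generators; see [17, 18])** *For some constants $k$ and $\tau>0$, there is an efficiently constructible family of maps $g:\{0,1\}^r\to\{0,1\}^{\lfloor r^{1+\tau}\rfloor}$ in which each output bit depends on at most $k$ input bits, and whose output on a uniform input is indistinguishable from uniform.*

Given samples, approximating the entropy and approximating $\log Z$ are the same problem. This is the averaging argument of [2].

**Proposition 3** *If $|\log w|\le W$ on the support of $\mathbf p$, then $O(W^2/\epsilon^2)$ samples suffice to estimate $\log Z-H(\mathbf p)$ within $\epsilon$ with probability $0.99$.*

**Proof.** This quantity is the mean of $\log w(x)$ under $\mathbf p$. Apply Chebyshev's inequality. ■

We now recall the scheme of [12]. Let $G$ be the matrix $I_n\otimes(1,2,4,\dots,q/2)$, padded with zero columns to width $m$. For a matrix or vector $C$ over $\mathbb Z_q$ with $n$ rows, let $G^{-1}(C)$ be the 0/1 matrix of its binary digits, padded with zero rows so that $GG^{-1}(C)=C$. Write $|R|$ for the largest absolute entry of an integer matrix $R$.

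We say that $C$ *encodes* the integer $\mu$ with *opening* $R$ if $C=AR+\mu G \pmod q$. An *encryption* of a bit is an encoding whose opening is uniform in $\{0,1\}^{m\times m}$. Strings are encrypted bit by bit. If $C_i$ encodes $\mu_i$ with opening $R_i$ for $i=1,2$, then
$$C_1G^{-1}(C_2)=A\big(R_1G^{-1}(C_2)+\mu_1R_2\big)+\mu_1\mu_2G. \tag{1}$$

**Fact 4 ([12, 15])**

1. *Under Assumption 1, encryptions of any two strings of the same polynomial length are indistinguishable, given $A$.*
2. *Suppose the input bits of a circuit of depth $D$ are encoded with 0/1 openings. From these encodings one can deterministically and efficiently compute an encoding of the output bit. It has an opening $R$ with $|R|\le(m+1)^D$, which can be computed efficiently from the input bits and their openings.*

For the first part, replace $A$ by a uniform matrix and apply the leftover hash lemma. For the second, evaluate each NAND gate as $G-C_1G^{-1}(C_2)$ and use (1). A public bit $\mu$ is encoded by $\mu G$, with opening 0.

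## 3 Hiding a set

In this section we turn a secret membership test into a public one. The public test takes an extra string $x$, which we call a *certificate*. Non-members have no certificates, all members have almost the same number, and random certificates reveal nothing.

**Theorem 5** *Suppose Assumption 1 holds. For every integer $c\ge1$ there are a constant $a$, numbers $L=L(\kappa)\in[\kappa,\kappa^a]$ and $P=P(\kappa)\ge1$, and randomized polynomial-time algorithms* Compile *and* Simulate *with the following properties.*

*Let $f(K,v)$ be a circuit of size $|f|$ polynomial in $\kappa$ and of depth at most $\kappa^c$. Then* Compile$(f,K)$ *outputs a circuit $V(v,x)$ of size at most $|f|\kappa^a$, where $x\in\{0,1\}^L$. Writing $X_v=\{x:V(v,x)=1\}$, we have:*

1. *If $f(K,v)=0$, then $X_v$ is empty.*
2. *If $f(K,v)=1$, then $|X_v|=(1\pm2^{-\kappa})P$.*
3. *Fix $K$ and polynomially many inputs $v_1,\dots,v_t$ with $f(K,v_i)=1$. Given $V$, draw each $x_i$ independently and uniformly from $X_{v_i}$. Then $(V,x_1,\dots,x_t)$ is indistinguishable from* Simulate$(f,v_1,\dots,v_t)$.

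Distinguishers are nonuniform. Part 3 therefore remains true when $K$, the $v_i$ and any side information are random, provided they are chosen independently of the coins of Compile and Simulate.

A certificate will be a bounded solution of a linear system modulo $q$. Section 3.1 shows how to count and sample such solutions, and Section 3.2 proves the theorem.

### 3.1 Counting and sampling in a box

**Lemma 6** *Let $M\in\mathbb Z_q^{n\times3m}$ and $z\in\mathbb Z_q^n$. Suppose that an integer matrix $Y$, called a trapdoor, satisfies $MY=G \pmod q$ and $|Y|\le b$. Let $\mathcal B=\{0,\dots,B-1\}^{3m}$, and suppose that $\eta=12m^2b/B$ is less than 1. Then the set $X=\{x\in\mathcal B:Mx=z\}$ has size $(1\pm\eta)B^{3m}/q^n$. Given $Y$, one can efficiently sample within distance $\eta$ of the uniform distribution on $X$.*

**Proof.** For $x\in\mathbb Z^{3m}$, define
$$\phi(x)=x+YG^{-1}(z-Mx).$$
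Then $M\phi(x)=z$. Every integer solution $x'$ of $Mx'=z$ has exactly $q^n$ preimages under $\phi$, namely the points $x'-YG^{-1}(h)$ for $h\in\mathbb Z_q^n$. These points are distinct because $M$ maps them to $z-h$. Hence $|\phi^{-1}(X)|=q^n|X|$, and $\phi$ maps the uniform distribution on $\phi^{-1}(X)$ to the uniform distribution on $X$.

The map $\phi$ moves each coordinate by at most $r=mb$. So both $\phi^{-1}(X)=\phi^{-1}(\mathcal B)$ and $\mathcal B$ lie between the concentric boxes with sides $B-2r$ and $B+2r$. This gives
$$1-\eta\le(1-2r/B)^{3m}\le\frac{q^n|X|}{B^{3m}}\le(1+2r/B)^{3m}\le1+\eta.$$
It also shows that the uniform distributions on $\mathcal B$ and on $\phi^{-1}(X)$ are at distance at most
$$1-\left(\frac{B-2r}{B+2r}\right)^{3m}\le\eta.$$
The sampler applies $\phi$ to a uniform point of $\mathcal B$, and outputs 0 if the result leaves $\mathcal B$. ■

### 3.2 Putting it together

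Set $n=\kappa^{\lceil(c+1)/\alpha\rceil}$, so that $\log q\ge\kappa^{c+1}$. Let $b=(m+1)^{\kappa^c}$, and let $B$ be the least power of two that is at least $12m^2b\,2^\kappa$. Both $b$ and $B$ are $2^{O(\kappa^c\log\kappa)}=q^{o(1)}$. Put
$$L=3m\log B,\qquad P=B^{3m}/q^n,\qquad z=(0,\dots,0,q/2)^\top,$$
and identify $\{0,1\}^L$ with $\mathcal B$.

**Algorithm Compile**$(f,K)$

1. Generate a public key $A$, an encryption of $K$, and an encryption $C'$ of the bit 0.
2. For an input $v$, let $C_v$ be the encoding of $f(K,v)$ given by Fact 4, and let $M_v=[\,A\mid C_v\mid C'\,]$.
3. Output the circuit $V$ that, on input $(v,x)$, computes $M_v$ and accepts if $M_vx=z\pmod q$.

Let $R_v$ and $R'$ be the openings of $C_v$ and $C'$. There are two ways to obtain a trapdoor for $M_v$:
$$Y_v=\begin{pmatrix}-R_v\\ I\\0\end{pmatrix}\ \text{ if $C_v$ encodes 1},\qquad Y'=\begin{pmatrix}-R'\\0\\I\end{pmatrix}\ \text{ if $C'$ encodes 1}.$$
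Both have entries of absolute value at most $b$, so Lemma 6 applies to either with $\eta\le2^{-\kappa}$.

**Algorithm Simulate**$(f,v_1,\dots,v_t)$

1. Build $V$ as above, but encrypt the all-zero string in place of $K$, and let $C'$ encrypt 1.
2. Output $V$ and certificates $x_1,\dots,x_t$, sampled by Lemma 6 with the trapdoor $Y'$.

**Proof.** (of Theorem 5) Each gate of $f$, as well as the final test, costs $V$ a number of gates polynomial in $n$. This gives the size bound.

Suppose $f(K,v)=0$. Then $M_v=A[\,I\mid R_v\mid R'\,]$. For $x\in\mathcal B$, the residue $s^\top M_vx$ is represented by the integer $e^\top[\,I\mid R_v\mid R'\,]x$, whose absolute value is at most $3nm^2bB<q/2$. But $s^\top z=q/2$. This proves Part 1.

If $f(K,v)=1$, then $Y_v$ is a trapdoor, and Lemma 6 gives Part 2.

For Part 3, we change the real experiment in four steps.

1. Sample each $x_i$ with the trapdoor $Y_{v_i}$. This changes the distribution by at most $t2^{-\kappa}$.
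2. Let $C'$ encrypt 1. The experiment uses neither $s$ nor $R'$, so the change is indistinguishable by Fact 4.
3. Sample each $x_i$ with $Y'$ instead. Both samplers are close to uniform on the same set, so this changes the distribution by at most $2t2^{-\kappa}$.
4. Replace the encryption of $K$ by an encryption of zeros. The experiment no longer uses its openings, so Fact 4 applies again.

The last experiment is Simulate. ■

We will use the following consequence of Parts 1 and 2. Suppose $T=\{v:f(K,v)=1\}$ is nonempty, and let $S=V^{-1}(1)$. Then
$$\log|S|=\log|T|+\log P+o(1). \tag{2}$$
Moreover, a uniform element of $S$ is within distance $O(2^{-\kappa})$ of the pair obtained by drawing $v$ uniformly from $T$ and then $x$ uniformly from $X_v$. By Part 3, *the circuit $V$ and polynomially many samples from $S$ can be simulated from $f$ and samples from $T$.*

## 4 Subset-uniform distributions

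We now hide two sets whose sizes are very different but whose samples look alike.

**Lemma 7** *Under Assumption 1, there is a constant $a$ such that the following holds for every polynomial $\ell=\ell(\kappa)$. There are random circuits $V_0,V_1$, accepting sets $S_0,S_1$, such that:*

1. *Each circuit has between $\ell$ and $\ell+\kappa^a$ inputs, and size at most $\ell\kappa^a$.*
2. *$\kappa\le\log|S_0|\le\kappa^a$ and $\log|S_1|\ge\ell$.*
3. *$V_0$ with any polynomial number of uniform samples from $S_0$ is indistinguishable from $V_1$ with equally many uniform samples from $S_1$.*

**Proof.** For a bit $\sigma$ and strings $u\in\{0,1\}^\kappa$ and $y\in\{0,1\}^\ell$, let
$$f\big((\sigma,K),(u,y)\big)=\sigma\vee[\,y=F_K^\ell(u)\,].$$
The equality test adds only $O(\log\ell)$ to the depth of the pseudorandom function. So $f$ has depth at most $\kappa^c$ and size at most $\ell\kappa^c$, with $c$ independent of $\ell$. Let $V_\sigma=\mathrm{Compile}(f,(\sigma,K))$ for a uniform key $K$.

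The hidden set $T$ has $2^\kappa$ elements when $\sigma=0$, and $2^{\kappa+\ell}$ elements when $\sigma=1$. Each element has between 1 and $2^L$ certificates. This gives Parts 1 and 2 for a suitable $a$.

Among polynomially many samples from $T$, the strings $u$ are distinct except with negligible probability. Pseudorandomness then makes the samples for $\sigma=0$ indistinguishable from uniform pairs, which are the samples for $\sigma=1$. The same simulator serves for both values of $\sigma$, and Part 3 follows. ■

**Theorem 8** *Under Assumption 1, for every $\delta\in(0,1)$, no polynomial-time algorithm with samples distinguishes subset-uniform distributions on $\{0,1\}^d$ with entropy at most $d^\delta$ from those with entropy at least $d-d^\delta$.*

**Proof.** Take $\ell=\kappa^{\lceil a/\delta\rceil}$ in Lemma 7. Then $\kappa^a\le d^\delta$ and $\ell\ge d-d^\delta$. ■

## 5 Spin systems

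### 5.1 Ising models

We pass from circuits to Hamiltonians with the usual gate penalties.

**Lemma 9**

1. *From a circuit $V$ one can efficiently construct a quadratic integer polynomial $E$ in $O(|V|)$ Boolean variables, which include the inputs of $V$, such that each accepted input extends to exactly one zero of $E$ and there are no other zeros. The extension is efficiently computable. Moreover, $E$ is a sum of nonnegative terms, each with bounded coefficients and at most three variables, and each variable occurs in $O(1)$ terms.*
2. *If $E:\{0,1\}^d\to\mathbb Z_{\ge0}$ has a nonempty zero set $S$, then the weights $2^{-2dE}$ define a distribution within distance $2^{-d}$ of uniform on $S$. Its entropy is $\log|S|+o(1)$.*

**Proof.** Make the fan-out of $V$ bounded by inserting trees of double negations, and introduce a variable for each gate. For a NAND gate with inputs $x,y$ and output $1-h$, add the term
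$$xy-2xh-2yh+3h.$$
This term is zero if $h=xy$ and positive otherwise. Finally, add one minus the output of $V$. This proves Part 1.

In Part 2, the complement of $S$ has probability $\epsilon\le2^d2^{-2d}$. The entropy differs from $\log|S|$ by at most $\epsilon d$ plus the binary entropy of $\epsilon$. ■

**Theorem 10** *Under Assumption 1, there is a randomized algorithm, running in time polynomial in $\kappa$, that takes a circuit of size at most $\kappa$ accepting a nonempty set $T$ and outputs a bounded-degree Ising model $\mathbf p$ with the following properties.*

1. *The marginal of $\mathbf p$ on a designated set of spins is within distance $O(2^{-\kappa})$ of uniform on $T$.*
2. *$H(\mathbf p)=\log|T|+\log P+o(1)$, where $P$ depends only on $\kappa$.*
3. *The Hamiltonian, together with polynomially many samples from $\mathbf p$, is indistinguishable from the output of an efficient algorithm that receives only $\kappa$ and equally many uniform samples from $T$.*

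**Proof.** Apply Theorem 5 with $f$ a universal circuit and $K$ the description of the given circuit. Then apply Lemma 9 to $V$, noting that $d\ge L\ge\kappa$. The claims follow from (2) and the remarks after it. ■

**Theorem 11** *Under Assumption 1, for every $\delta\in(0,1/2)$, no polynomial-time algorithm with samples $d^{1/2-\delta}$-approximates the entropy of Ising models on $d$ spins. This holds even for models with bounded degree, coefficients of size $O(d)$, and entropy at least 1.*

**Proof.** Apply Lemma 9 to the circuits of Lemma 7 with $\ell=\kappa^{\lceil4a/\delta\rceil}$. Then $\ell\le d=O(\ell^{1+\delta/4})$. The entropy lies in $[1,d^{\delta/2}]$ for $V_0$, and is at least $d^{1-\delta/2}$ for $V_1$.

The ratio of the two entropies exceeds $(d^{1/2-\delta})^2$, so an approximation would tell the cases apart. Samples from the Ising model can be produced from samples from $S_\sigma$, with error $2^{-d}$ each. This contradicts Lemma 7. ■

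### 5.2 Hamiltonians of constant order

In Theorem 11 most spins record a computation, which dilutes the entropy. With interactions of higher order, the computation can be confined to a vanishing fraction of the spins.

**Theorem 12** *Suppose Assumptions 1 and 2 hold, the latter with locality $k$. For every $\delta\in(0,1/2)$, no polynomial-time algorithm with samples distinguishes spin systems of order $2k+2$ with entropy at most $\delta d$ from those with entropy at least $(1-\delta)d$.*

**Proof.** Let $r$ be a power of $\kappa$ to be chosen later, and let $\ell=\lfloor r^{1+\tau}\rfloor$. We will hide the set of pairs $(u,y)$ with $y=g(F_K^r(u))$. To do so, we first reduce membership to a secret test on a short vector $v(u,y)$.

*The short vector.* Generate keys $(A,s)$ with the parameters of Section 3.2, where $\kappa^c$ bounds the depth of the pseudorandom function. Encrypt a uniform key $K$. Given $u$, Fact 4 yields encodings $C_1,\dots,C_r$ of the bits $\mu_1,\dots,\mu_r$ of $F_K^r(u)$.

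The Hamming distance $h$ between $y$ and $g(\mu)$ is a sum of $\ell$ multilinear polynomials. Each has bounded integer coefficients and involves one bit of $y$ and at most $k$ bits of $\mu$. In this sum, replace each monomial $\mu_{i_1}\cdots\mu_{i_j}$ by the integer matrix
$$G\,G^{-1}(C_{i_1})\cdots G^{-1}(C_{i_j}),$$
with the empty monomial replaced by $G$. Call the result $W$. Its entries are polynomials of degree at most $k+1$ in $y$ and the binary digits of the $C_i$. By (1), $W$ encodes $h$ with an opening $R$ that satisfies $|R|=O(\ell)(m+1)^{\kappa^c+k}=q^{o(1)}$.

Let $W^*$ be the column of $W$ in the position where $G$ has the column $(0,\dots,0,q/2^\kappa)^\top$. Put $v(u,y)=W^*\bmod q$. Then
$$s^\top v(u,y)=hq/2^\kappa\pm q^{o(1)}\pmod q.$$
Let $f(s,v)$ test whether $s^\top v$ is within $q/2^{\kappa+1}$ of a multiple of $q$. Since $0\le h\le\ell<2^\kappa$, we have $f(s,v(u,y))=1$ exactly when $h=0$. On the other hand, $f(0,v)=1$ for every $v$.

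Let $V_0=\mathrm{Compile}(f,s)$ and $V_1=\mathrm{Compile}(f,0)$. These calls use their own independent keys, with parameters suited to the depth of $f$.

*The Hamiltonian.* The spins are:

- the strings $u$ and $y$;
- the gates that compute $C_1,\dots,C_r$ from $u$;
- the digits of $v$ and of the integer quotient $v'=(W^*-v)/q$, the latter in two's complement;
- the certificate $x$ and the gates of $V_\sigma(v,x)$.

Let $E$ be the sum of the gate penalties, the output penalty for $V_\sigma$, and $\|W^*-v-qv'\|_2^2$. This is a nonnegative integer polynomial of degree at most $2k+2$, with polynomial description length. Its zeros correspond one-to-one to the triples $(u,y,x)$ with $V_\sigma(v(u,y),x)=1$. We use the weights $2^{-2dE}$.

At most $r\kappa^{a'}$ spins lie outside $y$, where the constant $a'$ does not depend on $r$. Choose $r$ so that $r^\tau\ge\kappa^{a'+1}$. Then $d=(1+o(1))\ell$. When $\sigma=0$, the string $u$ determines $y$ in every zero of $E$, so the entropy is $o(d)$ by Lemma 9. When $\sigma=1$, every $y$ occurs, so the entropy is $d-o(d)$.

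*Indistinguishability.* By Theorem 5, up to negligible error a sample is obtained from a uniform admissible pair $(u,y)$ and a uniform certificate for $v(u,y)$. In both cases we may replace $V_\sigma$ and the certificates by the output of Simulate. It remains to compare $A$, the encryption of $K$, and the pairs $(u_i,y_i)$. These can all be generated without $s$.

Start from $\sigma=0$ and replace the encryption of $K$ by an encryption of zeros. Next replace the strings $F_K^r(u_i)$ by independent uniform seeds, and then replace their images under $g$ by uniform strings. Finally, restore the encryption of $K$. Each step is indistinguishable, and the result is the case $\sigma=1$. ■

## 6 The hard-core model

So far the temperature has tended to zero with $d$. In this section all parameters of the model are fixed, and only the graph varies.

**Theorem 13** *Fix $\Delta\ge3$ and a rational $\lambda>0$, and consider the hard-core model on $d$-vertex graphs of maximum degree at most $\Delta$.*

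1. *If $\lambda\le\lambda_c$, then $H(\mathbf p)$ and $\log Z$ can be approximated within $\epsilon$, with samples, in time polynomial in $d$ and $1/\epsilon$.*
2. *If $\lambda>\lambda_c$ and Assumption 1 holds, then for every $\delta\in(0,1)$, no polynomial-time algorithm with samples approximates either quantity within $d^{1-\delta}$.*

### 6.1 Upper bound

Part 1 follows from known results. There is a fully polynomial approximation scheme for $Z$ when $\lambda<\lambda_c$ [29]. At $\lambda=\lambda_c$, the Glauber dynamics mixes in polynomial time [7], which gives a randomized scheme by self-reducibility [19]. Proposition 3 then gives the entropy.

### 6.2 Lower bound

Our reduction must produce samples from the graph it constructs, although it has no sampler for the gadgets inside that graph. We arrange that each gadget meets the rest of the graph in only logarithmically many vertices. It then has polynomially many boundary conditions, and samples for all of them can be supplied as advice.

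Such thin connections impose only a polynomial penalty on a violated constraint. One faulty gate, however, can admit exponentially many new assignments. So we first make the constraints robust.

#### 6.2.1 From circuits to cuts

A *cut* of a multigraph is an assignment $y$ of signs to its vertices. Its size is the number of edges whose endpoints differ. Let $\mathrm{def}(y)$ be the size of a maximum cut minus the size of $y$.

**Lemma 14** *From a circuit $V$ accepting a nonempty set $S$, one can efficiently construct a multigraph on $N\ge|V|$ vertices, with degrees at most an absolute constant $\Delta_0$, such that:*

1. *There is an efficiently computable bijection from $S\times\{\pm1\}$ to the maximum cuts.*
2. *For $0<\theta\le1/(2N)$, we have $\sum_y\theta^{\mathrm{def}(y)}\le2|S|(1+4N\theta)$.*

**Proof.** Take the polynomial $E=\sum_jE_j$ of Lemma 9. Introduce a sign $\xi_i$ for each variable $x_i$, and a reference sign $r_j$ for each term. In $4E_j$, substitute $x_i=(1+\xi_ir_j)/2$. Add the terms $1-r_jr_{j+1}$ for consecutive indices $j$.

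The resulting sum is nonnegative. It vanishes exactly when all reference signs agree and the $x_i$ form a zero of $E$. Renaming all the signs as $\xi_1,\dots,\xi_{N_0}$ and dropping a constant, we obtain a form
$$\Phi(\xi)=\sum_{i<j}J_{ij}\xi_i\xi_j$$
with exactly $2|S|$ minimizers. Its coefficients are integers, and those involving any one sign have total absolute value at most a constant $c_0$.

Replace sign $i$ by a *cloud*. This is a bounded-degree bipartite multigraph with sides $L_i,R_i$, each of size $N_0$, in which every set $U$ of at most half the vertices has at least $(c_0+1)|U|$ outgoing edges. Any bipartite expander has this property once its edges are repeated a constant number of times.

For $i<j$, add $|J_{ij}|$ perfect matchings. They join $L_i$ to $L_j$ if $J_{ij}>0$, and $L_i$ to $R_j$ if $J_{ij}<0$. Each vertex meets at most $c_0$ matching edges.

The *clean* cut for $\xi$ gives sign $\xi_i$ to $L_i$ and sign $-\xi_i$ to $R_i$. It cuts every cloud edge, and its size is a constant minus $N_0\Phi(\xi)/2$. Values of $\Phi$ differ by even integers. Hence a clean cut whose $\xi$ is not a minimizer is smaller than the best clean cut by at least $N_0$.

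Every cut arises from a clean cut by flipping a set $U$ that contains at most half of each cloud. The flip loses at least $(c_0+1)|U|$ cloud edges and gains at most $c_0|U|$ matching edges. So the maximum cuts are exactly the clean cuts of minimizers, which proves Part 1. Also,
$$\sum_y\theta^{\mathrm{def}(y)}\le\big(2|S|+(2\theta)^{N_0}\big)(1+\theta)^N\le2|S|(1+\theta)^{N+1}\le2|S|(1+4N\theta).\qquad■$$

#### 6.2.2 From cuts to independent sets

We use Sly's gadget [25], which exists throughout the non-uniqueness region [10], in the balanced form of Cai et al. [6].

**Fact 15 ([25, 10, 6])** *Let $\Delta\ge3$ and $\lambda>\lambda_c$. There are constants $0<\rho_-<\rho_+<1$ with the following property. For every $t\ge1$ and $\epsilon\in(0,1)$, there is a graph $\Gamma$ of maximum degree at most $\Delta$ and of size polynomial in $t/\epsilon$. It has disjoint sets $T^+,T^-$ of $t$ terminals each, all of degree at most $\Delta-1$, and each independent set of $\Gamma$ is assigned a phase in $\{+,-\}$.*

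*Let $\pi(y,\omega)$ be the hard-core probability that the phase is $y$ and the terminals have occupation pattern $\omega$. Then, for all $y$ and $\omega$,*
$$\pi(y,\omega)=(1\pm\epsilon)\,Q^y(\omega)/2.$$
*Here $Q^+$ occupies the terminals independently, with probability $\rho_+$ on $T^+$ and $\rho_-$ on $T^-$. The measure $Q^-$ exchanges the two probabilities.*

Define
$$\beta_0=(1-\rho_+^2)(1-\rho_-^2),\qquad\beta_1=(1-\rho_+\rho_-)^2.$$
Then $\beta_1-\beta_0=(\rho_+-\rho_-)^2>0$. Let $k$ be an integer for which $\theta=(\beta_0/\beta_1)^k$ is at most $1/(2N)$. Take the gadget $\Gamma$ with $t=\Delta_0k$ and $\epsilon=1/(2N)$.

Replace each vertex of the multigraph of Lemma 14 by a copy of $\Gamma$. For each edge of the multigraph, join the two copies by $k$ edges between their sets $T^+$ and $k$ edges between their sets $T^-$, using no terminal twice. The resulting graph $\Gamma_V$ has maximum degree at most $\Delta$.

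Let $Z_\Gamma$ be the partition function of $\Gamma$. Suppose that a maximum cut of the multigraph has $e_1$ cut edges and $e_0$ uncut edges, and put
$$\Lambda=(Z_\Gamma/2)^N\beta_0^{ke_0}\beta_1^{ke_1}.$$

**Lemma 16** *The partition function $Z$ of $\Gamma_V$ satisfies $|S|\Lambda\le Z\le12|S|\Lambda$. In a hard-core sample from $\Gamma_V$, the phases form a maximum cut with probability at least $1-16N\theta$.*

**Proof.** Call a list $\omega=(\omega_i)$ of terminal patterns *valid* if no added edge has both ends occupied. For valid $\omega$, the independent sets with phases $y$ and patterns $\omega$ have total weight
$$Z_\Gamma^N\prod_i\pi(y_i,\omega_i)=(Z_\Gamma/2)^N\,\psi(y,\omega)\prod_iQ^{y_i}(\omega_i), \tag{3}$$
where $\psi(y,\omega)=\prod_i\big(2\pi(y_i,\omega_i)/Q^{y_i}(\omega_i)\big)$. By the choice of $\epsilon$, we have $1/2\le\psi\le2$.

Under $\prod_iQ^{y_i}$, the added edges behave independently. The $2k$ edges that replace one edge $ij$ have no conflict with probability $\beta_0^k$ if $y_i=y_j$, and $\beta_1^k$ otherwise. Summing (3) over valid $\omega$, we find that the weight of $y$ is within a factor 2 of $\Lambda\theta^{\mathrm{def}(y)}$.

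The maximum cuts therefore have total weight between $|S|\Lambda$ and $4|S|\Lambda$. By Lemma 14, the other cuts have total weight at most $16N\theta|S|\Lambda\le8|S|\Lambda$. Both claims follow. ■

**Lemma 17** *Suppose we are given $\rho_\pm$, the table $\pi$, uniform samples from $S$, and independent hard-core samples from $\Gamma$ conditioned on any requested phase and terminal pattern. Then we can sample in expected polynomial time within distance $16N\theta$ of the hard-core distribution on $\Gamma_V$.*

**Proof.** Use the following procedure.

1. From a fresh sample of $S$ and a random sign, form a uniform maximum cut $y$.
2. Draw $\omega$ from $\prod_iQ^{y_i}$ conditioned on validity. This can be done separately for each added edge and each unused terminal.
3. Accept with probability $\psi(y,\omega)/2$, and otherwise return to Step 1.
4. Fill copy $i$ with a fresh sample from $\Gamma$ conditioned on $(y_i,\omega_i)$.

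The probability of validity in Step 2 is the same for all maximum cuts. So an accepted pair $(y,\omega)$ has probability proportional to (3). In the hard-core model on $\Gamma_V$, the copies are independent given $(y,\omega)$, and have the laws used in Step 4.

The output is thus a hard-core sample conditioned on the phases forming a maximum cut. Lemma 16 bounds the effect of this conditioning. Each round accepts with probability at least $1/4$. ■

#### 6.2.3 Putting it together

**Proof.** (of Theorem 13, Part 2) Suppose an algorithm achieves error $d^{1-\delta}$ for either quantity. Both quantities add over disjoint unions, and a sample from a disjoint union is a list of independent samples. Run the algorithm on $d^{\lceil1/\delta\rceil}$ copies of a $d$-vertex graph and divide by the number of copies. The error is then at most 1. Using Proposition 3 if needed, we obtain an algorithm $\mathcal A$ that estimates $\log Z$ within 2, with probability at least $0.7$, in time $d^{c_1}$ for some constant $c_1$.

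Take the circuits of Lemma 7 with $\ell=\kappa^{a+1}$. Given one of them, say $V$, construct $\Gamma_V$ with $k=\lceil C\log N\rceil$. For any constant $C$ and all large $N$, we have $t\le N$. So $\Gamma_V$ has at most $N^{c_2}$ vertices, where $c_2$ does not depend on $C$. Choose $C$ so that
$$16N\theta\cdot N^{c_1c_2}\le0.01.$$

There are only $2^{2t+1}=N^{O(C)}$ pairs of a phase and a terminal pattern. We give the distinguisher the following advice:

- the graph $\Gamma$;
- the numbers $Z_\Gamma$, $\rho_\pm$ and $\pi(y,\omega)$, to polynomially many bits;
- for each pair $(y,\omega)$, a pool of $N^{c_1c_2+1}$ independent conditional samples from $\Gamma$.

We include this advice for each of the polynomially many possible values of $N$. It has polynomial length and is independent of $V$.

The distinguisher runs $\mathcal A$ on $\Gamma_V$ and answers its oracle calls by Lemma 17, allowing $\kappa$ rounds per call. Rounding and truncation cause negligible error. The entire list of answers is therefore within distance $0.01+o(1)$ of a list of true samples.

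One further sample from $S$ gives a maximum cut, and hence $e_0$, $e_1$ and $\Lambda$. By Lemma 16, subtracting $\log\Lambda$ from the output of $\mathcal A$ estimates $\log|S|$ within $O(1)$, with probability at least $2/3$. This separates $\log|S_0|\le\kappa^a$ from $\log|S_1|\ge\kappa^{a+1}$ with constant advantage. Some fixed choice of the pools preserves this advantage, which contradicts Lemma 7. ■

Finally, the lower bound prevents an algorithm from building the missing evaluation oracle for itself, that is, from learning with an evaluator in the sense of [20].

**Corollary 18** *Let $\Delta$ and $\lambda>\lambda_c$ be as in Theorem 13, and let $\delta\in(0,1)$. Under Assumption 1, no polynomial-time algorithm with samples can output, for every such hard-core model $\mathbf p$, a circuit that computes the probabilities of a distribution $\mathbf p'$ as binary fractions and satisfies $\mathrm{KL}(\mathbf p\,\|\,\mathbf p')\le d^{1-\delta}$.*

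**Proof.** The mean of $-\log\mathbf p'(x)$ under $\mathbf p$ is $H(\mathbf p)+\mathrm{KL}(\mathbf p\,\|\,\mathbf p')$. On the support of $\mathbf p$, this function is bounded by the output length of the circuit. Averaging it over polynomially many fresh samples would give the entropy within $d^{1-\delta}+1$. This contradicts Theorem 13 with $\delta/2$ in place of $\delta$. ■
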